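# The logistic link is a boundary case for uniformly ergodic Gaussian data augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Hobert (2013) proved, through a one-step minorization condition, that the Polya-Gamma sampler for logistic regression with a normal prior is uniformly ergodic for all data. We ask how far this can be taken by *any* data augmentation algorithm in which the regression parameter is conditionally normal. For symmetric links with regular tails, a uniformly ergodic algorithm of this kind exists for all data and all normal priors if and only if the tails are no lighter than exponential. For the probit link we settle the question for each data set. Unless the data are exactly balanced, no such algorithm has a one-step minorization, and a uniformly ergodic one exists if and only if there are at least two coefficients. For data that are not separated, it cannot be built one observation at a time. For the logistic link we find the best constant with which the Polya-Gamma kernel dominates the posterior. We also show that, in fixed dimension with a nonvanishing signal, no such algorithm improves the large-sample exponent of Choi and Hobert's minorization constant by more than a factor of four.

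**AMS subject classifications:** Primary 60J22; secondary 62F15.

**Keywords and phrases:** Binary regression, minorization condition, normal mixture, Polya-Gamma distribution, probit link.

**Contents:** 1 Introduction; 2 Gaussian data augmentation algorithms; 3 Uniform ergodicity; 4 The probit link; 5 The minorization constant; References.

## 1. Introduction

Let $y_1,\dots,y_n$ be independent binary responses with success probabilities $F(x_i^T\beta)$. Here $x_i^T$ is the $i$th row of an $n\times p$ matrix $X$, and the link $F:\mathbb R\to(0,1)$ is a continuous distribution function. Throughout, $F$ is symmetric, so that $F(-t)=1-F(t)$, and $\beta$ has a proper $\mathrm N_p(b,B)$ prior. Write $\pi$ for the posterior and $\phi(\cdot\,;m,\Sigma)$ for the $\mathrm N_p(m,\Sigma)$ density.

The standard data augmentation (DA) algorithms for $\pi$ introduce latent variables given which $\beta$ is normal. Albert and Chib (1993) did this for the probit link, Liu (2004) for Student's $t$ links, and Holmes and Held (2006) and Polson, Scott and Windle (2013) for the logistic link. Each construction yields a representation

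$$\pi(\beta)=\int\phi(\beta;m,\Sigma)\,\mu(dm,d\Sigma),\qquad\beta\in\mathbb R^p,\tag{1.1}$$

where $\mu$ is a probability measure and $\Sigma$ is positive definite. Conversely, every such $\mu$ defines an algorithm, which we call a *Gaussian DA algorithm*. It updates $\beta^{(j)}=\beta$ as follows.

---

Iteration $j+1$ of a Gaussian DA algorithm:

1. Draw $(m,\Sigma)$ from $\phi(\beta;m,\Sigma)\,\mu(dm,d\Sigma)/\pi(\beta)$.
2. Draw $\beta^{(j+1)}\sim\mathrm N_p(m,\Sigma)$.

---

Let $k$ be the transition density. For the Polya-Gamma algorithm of Polson, Scott and Windle, Choi and Hobert (2013) (hereafter C&H) found a constant $\delta>0$ and a density $h$ with

$$k(\beta\,|\,\beta')\ge\delta\,h(\beta)\qquad\text{for all }\beta,\beta'.\tag{1.2}$$

This holds for every data set, and it implies uniform ergodicity.

Uniform ergodicity has since been established for certain Polya-Gamma samplers with random effects (Wang and Roy, 2017) or shrinkage priors (Nishimura and Suchard, 2019). Brown and Khare (2026) strengthen the conclusion of C&H to a weighted norm, and give a sufficient condition based on the form of the augmented posterior. For the probit and $t$ links, the available theorems give geometric ergodicity (Roy, 2012; Chakraborty and Khare, 2017; Mukherjee, Khare and Chakraborty, 2023). The mixing time bounds of Lee and Zhang (2024) and Ascolani and Zanella (2025) depend on the initial distribution. On the negative side, Rajaratnam and Sparks (2015) observe that the particular $\delta$ found by C&H is exponentially small, and Qin and Hobert (2021) describe general limitations of one-step drift and minorization arguments. All of this work takes the Markov chain as given.

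In this paper we allow $\mu$ to be arbitrary, and ask when the theorem of C&H has an analogue. We obtain three answers.

First, under a regularity condition on $F$, it has an analogue for all data exactly when $-\log[1-F(t)]=O(t)$ as $t\to\infty$. Thus every $t$ link admits a uniformly ergodic Gaussian DA algorithm, and the exponential tails of the logistic link are the lightest possible.

Second, we classify probit posteriors. If the data do not satisfy an exact balance condition, then (1.2) is impossible, and uniform ergodicity is possible if and only if $p\ge2$. Moreover, if the data are not separated, any algorithm that augments the observations one at a time needs at least a constant times $\log|\beta'|$ iterations from every distant starting point $\beta'$.

Third, we take up Remark 3.1 of C&H, which raises the possibility of a larger $\delta$. We improve their constant by a factor of at least $2^ne^{n/4}$, and the new constant is optimal when $h=\pi$. However, with $p$ fixed and a nonvanishing signal, $\delta$ is at most $e^{-cn^2}$ for every Gaussian DA algorithm and every $h$.

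Section 2 collects general facts about (1.1). The three answers are proved in Sections 3, 4 and 5, respectively.

## 2. Gaussian data augmentation algorithms

After a linear change of variables, we may take $B=I$. We also replace $x_i$ by $(2y_i-1)x_i$. With $z_i=x_i^T\beta$ and $\psi=-\log F$, the posterior becomes

$$\pi(\beta)\propto\exp\Big\{-\tfrac12|\beta-b|^2-\sum_{i=1}^n\psi(z_i)\Big\}.$$

We keep these conventions from now on. The letters $c$ and $C$ denote positive constants that may depend on the model, the data and the algorithm. We write $f\asymp g$ if $cg\le f\le Cg$, and put $\langle t\rangle=1+|t|$. Probabilities for a chain started at $\beta$ are denoted by $P_\beta$.

A chain is uniformly ergodic if the total variation distance between $\pi$ and the $j$-step density $k^j(\cdot\,|\,\beta')$ tends to zero uniformly in $\beta'$. It suffices that some $k^j$ satisfy (1.2) (Meyn and Tweedie, 2009, Theorem 16.0.2).

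Call an algorithm *componentwise* if it comes from measures $\mu_i$ on $\mathbb R\times[0,\infty)$ such that

$$F(t)=\int e^{\kappa t-wt^2/2}\,\mu_i(d\kappa,dw),\qquad t\in\mathbb R.\tag{2.1}$$

The $\mu_i$ may depend on the prior and on all of the data. Such an algorithm draws the pairs $(\kappa_i,w_i)$ independently from $e^{\kappa z_i-wz_i^2/2}\mu_i(d\kappa,dw)/F(z_i)$, and uses

$$\Sigma=(I+X^TWX)^{-1},\qquad m=\Sigma(b+X^T\kappa),\qquad W=\operatorname{diag}(w_1,\dots,w_n).\tag{2.2}$$

Albert and Chib's algorithm has $w_i=1$. The Polya-Gamma algorithm has $\kappa_i=1/2$.

**Lemma 2.1.** *If (1.1) holds, then $\Sigma\preceq I$ almost surely, $\pi(\beta)\ge ce^{-C|\beta|^2}$, and $k$ is bounded away from zero on compact subsets of $\mathbb R^p\times\mathbb R^p$.*

*Proof.* Since $\pi\le C\phi(\cdot\,;b,I)$, comparing moment generating functions gives

$$\int e^{tv^Tm+t^2v^T\Sigma v/2}\,d\mu\le Ce^{tv^Tb+t^2|v|^2/2}.$$

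Letting $t\to\infty$ shows that $v^T\Sigma v\le|v|^2$ almost surely, simultaneously for a countable dense set of $v$. For the other two claims, restrict $\mu$ to a compact set of positive measure. □

The next lemma is the main obstruction. It uses only the symmetry of a normal law about its mean.

**Lemma 2.2.** *Let $E\subset\mathbb R^p$ be compact and let $K$ be a closed ball. For any Gaussian DA algorithm,*

$$\inf_{\beta'\in K}P_{\beta'}(m\in E)\le\frac{\pi(2E-K)}{\pi(K)},$$

*where $2E-K=\{2m-\beta:m\in E,\ \beta\in K\}$.*

*Proof.* The $\mathrm N_p(m,\Sigma)$ law gives equal mass to $K$ and $2m-K$. Hence

$$\int_KP_{\beta'}(m\in E)\,\pi(\beta')\,d\beta'=\int_{\{m\in E\}}\int_{2m-K}\phi(\beta;m,\Sigma)\,d\beta\,d\mu\le\pi(2E-K).\qquad\square$$

Our constructions specify only part of the mixture. A standard successive approximation supplies the rest.

**Lemma 2.3.** *Any continuous function $f$ with $f(\beta)\ge ce^{-C|\beta|^2}$ equals $\int\phi(\beta;m,\Sigma)\,d\nu$ at every $\beta$, for some $\sigma$-finite measure $\nu$.*

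*Proof.* Fix $j\ge1$, and let $g$ be the convolution of $\frac12f\,1_{\{|\beta|\le j+1\}}$ with $\phi(\cdot\,;0,\epsilon I)$. For small $\epsilon$, uniform continuity gives $g\ge f/4$ on $\{|\beta|\le j\}$ and $g\le3f/4$ on $\{|\beta|\le j+2\}$. Outside the latter ball,

$$g(\beta)\le C_j\,\epsilon^{-p/2}e^{-(|\beta|-j-1)^2/(2\epsilon)},$$

which is also at most $3f/4$ for small $\epsilon$. So $f-g\ge f/4$ satisfies the hypothesis again. Repeat the step with $j=1,2,\dots$. At any fixed point, the remainder eventually shrinks by a factor of $3/4$ or better at each step. □

In particular, suppose that $G$ is a continuous, unnormalized normal mixture with $G\le C\pi$. Applying Lemma 2.3 to $\pi-\epsilon G$, for small $\epsilon$, gives a Gaussian DA algorithm. At the state $\beta$, it selects a component of $G$ with probability $\epsilon G(\beta)/\pi(\beta)$. We call this algorithm a *completion* of $G$.

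## 3. Uniform ergodicity

Call $F$ *regular* if $\psi$ is twice continuously differentiable,

$$|\psi''(t)|\le C\,\frac{1+|\psi'(t)|}{1+|t|}\qquad\text{for all }t,\tag{3.1}$$

and the limit

$$a=\lim_{t\to\infty}\frac{-\log[1-F(t)]}{t}$$

exists in $[0,\infty]$. The $t$, logistic and probit links are regular, with $a=0$, $1$ and $\infty$, respectively. So are the links with density proportional to $\exp\{-(1+t^2)^{\alpha/2}\}$, $\alpha>0$, and for these $a<\infty$ exactly when $\alpha\le1$.

**Proposition 3.1.** *Let $F$ be a symmetric regular link.*

1. *If $a<\infty$, there is a representation (2.1) whose componentwise algorithm satisfies (1.2) for all data and all normal priors.*
2. *If $a=\infty$, then for all $n$, $p$, responses and normal priors, and for Lebesgue almost every $X$, no Gaussian DA algorithm satisfies (1.2).*
3. *If $a=\infty$, $p=1$, and the signed covariates $x_i$ are all positive, then no Gaussian DA algorithm is uniformly ergodic.*

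*Hence all posteriors with link $F$ and a normal prior admit a uniformly ergodic Gaussian DA algorithm if and only if $a<\infty$.*

**Remark 3.1.** Part 1 and the constructions in Section 4 are existence results. They show that the obstructions are sharp, but we do not claim that the resulting latent variables are easy to simulate. The building blocks are tangent quadratic bounds, as used for optimization by Böhning and Lindsay (1988) and de Leeuw and Lange (2009).

We first record two estimates. By (3.1), the function $1+|\psi'|$ varies by at most a bounded factor between $t/2$ and $t$. Averaging over that interval gives

$$|\psi'(t)|\le C\{1+\psi(t)/\langle t\rangle\}.\tag{3.2}$$

Also, for fixed $q\ge0$ and $\lambda>0$,

$$\int_{\mathbb R}\langle u\rangle^{q-1/2}e^{-\lambda(t-u)^2/\langle u\rangle}\,du\asymp\langle t\rangle^q.\tag{3.3}$$

Indeed, where $|u-t|\le\langle t\rangle/2$ we have $\langle u\rangle\asymp\langle t\rangle$, and comparison with a Gaussian integral gives the stated order. Elsewhere $\langle u\rangle\le3|u-t|$, and the contribution is bounded.

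Call a function *tame* if it has the form $\int e^{\kappa^T\beta-\beta^TQ\beta/2}\,\nu(d\kappa,dQ)$, where $\nu$ is a finite measure on a *bounded* set of pairs with $Q\succeq0$. Tame functions are continuous. They remain tame under products and under linear substitutions for $\beta$.

**Lemma 3.1.** *If $F$ is regular and $a<\infty$, then $F\asymp G$ for a tame function $G$.*

*Proof.* By (3.2), $\psi'$ is bounded, and so $|\psi''(t)|\le C/\langle t\rangle$. It follows that, for some $C_0$,

$$|\psi(t)-\psi(u)-\psi'(u)(t-u)|\le C_0\,(t-u)^2/\langle u\rangle.$$

For $|t-u|\le\langle u\rangle/2$ this is Taylor's theorem, and otherwise it follows from the bound on $\psi'$. Define

$$G(t)=\int_{\mathbb R}\langle u\rangle^{-1/2}\exp\Big\{-\psi(u)-\psi'(u)(t-u)-(C_0+1)\frac{(t-u)^2}{\langle u\rangle}\Big\}\,du.$$

Then $G/F$ lies between the integrals in (3.3) with $q=0$ and with $\lambda=2C_0+1$ and $\lambda=1$. Thus $G\asymp F$. The coefficients of $t$ and $t^2$ in the exponent are bounded in $u$, and $G(0)<\infty$, so $G$ is tame. □

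The next two lemmas concern the odd part of the log posterior,

$$D(\beta)=\log\pi(\beta)-\log\pi(-\beta)=2b^T\beta+\sum_{i=1}^n\Lambda(z_i),\qquad\Lambda=\log\frac F{1-F}.\tag{3.4}$$

**Lemma 3.2.** *If $F$ is regular and some Gaussian DA algorithm satisfies (1.2), then $|D(\beta)|\le C\langle\beta\rangle$.*

*Proof.* We may assume that $X\ne0$. Lemma 2.1 gives $\psi(t)\le C\langle t\rangle^2$. By (3.2), $|\nabla\log\pi(\beta)|\le C\langle\beta\rangle$.

Choose a ball to which $h$ gives mass at least $1/2$. Since $\Sigma\preceq I$, there is an $r$ such that $\mathrm N_p(m,\Sigma)$ gives this ball mass at most $\delta/4$ whenever $|m|>r$. Then (1.2) implies that $P_{\beta'}(|m|\le r)\ge\delta/4$ for every $\beta'$. By Lemma 2.2,

$$\pi\{u:|u+\beta|\le2r+1\}\ge\frac\delta4\,\pi\{u:|u-\beta|\le1\}.$$

On each of these balls, $\log\pi$ varies by at most $C\langle\beta\rangle$. Hence $D(\beta)\le C\langle\beta\rangle$, which suffices because $D$ is odd. □

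**Lemma 3.3.** *If $p=1$ and $|D(\beta)|/\beta\to\infty$ as $\beta\to\infty$, then no Gaussian DA algorithm is uniformly ergodic.*

*Proof.* Changing the sign of $\beta$ if necessary, assume that $D(\beta)/\beta\to+\infty$. Write $\Sigma=\sigma^2$. By (1.1), the ratio $\phi(t;m,\sigma^2)/\phi(\beta;m,\sigma^2)$ has mean $\pi(t)/\pi(\beta)$ under $P_\beta$. Apply Markov's inequality with $t=-\beta$ and with $t=0$, and use Lemma 2.1. For $\beta\ge1$ we find that, with probability at least $1-2e^{-\beta}$,

$$\frac{2m}{\sigma^2}\ge\frac{D(\beta)}\beta-1\qquad\text{and}\qquad\frac{\beta^2-2m\beta}{2\sigma^2}\le C\beta^2.$$

If $m\le\beta/4$, the second inequality gives $\sigma^2\ge1/(4C)$. So for large $\beta$, on this event,

$$m\ge\min\Big\{\frac\beta4,\ \frac{D(\beta)/\beta-1}{8C}\Big\}.$$

Since $\sigma\le1$, we conclude that $\beta^{(1)}\to+\infty$ in probability as $\beta^{(0)}\to+\infty$. By induction, the same holds for $\beta^{(j)}$ for each fixed $j$. The worst-case total variation distance therefore equals 1 at every iteration. □

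*Proof of Proposition 3.1.* For part 1, rescale the function in Lemma 3.1 so that $cF\le G\le F/2$. Applying Lemma 2.3 to $F-G$ gives a representation (2.1). From any state, with probability at least $c^n$, all $n$ pairs $(\kappa_i,w_i)$ come from $G$. In that case (2.2) places $(m,\Sigma)$ in a fixed compact set of pairs with $\Sigma$ positive definite. The corresponding densities all dominate one positive multiple of a fixed normal density. This gives (1.2).

For part 2, note that $\Lambda$ is odd and nondecreasing, and that $\Lambda(t)/t\to\infty$. Let $(\xi_1,\dots,\xi_n)$ be the first column of $X$. By Lemma 3.2, (1.2) requires that

$$\sum_{i=1}^n\Lambda(R\xi_i)=O(R)\qquad\text{as }R\to\infty.$$

Fix $\xi_2,\dots,\xi_n$, and suppose that two values $\xi<\xi'$ of $\xi_1$ have this property. Then $\Lambda(R\xi')-\Lambda(R\xi)=O(R)$, which is impossible if $\xi\le0\le\xi'$. If the two values have the same sign, we get $\Lambda(t)-\Lambda(qt)=O(t)$ for some $q\in(0,1)$. Summing along $t,qt,q^2t,\dots$ gives $\Lambda(t)=O(t)$, again a contradiction. So at most one value of $\xi_1$ has the property, and Fubini's theorem proves part 2.

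Part 3 follows from (3.4) and Lemma 3.3. □

## 4. The probit link

Now let $F=\Phi$, the standard normal distribution function. Call the data *balanced* if

$$\sum_{i=1}^nz_i|z_i|=0\qquad\text{for all }\beta\in\mathbb R^p.$$

This requires exact cancellation. For example, it fails if some nonzero row of $X$ is parallel to no other nonzero row, because the sum is then not twice differentiable.

**Proposition 4.1.** *Consider a probit posterior with a normal prior.*

1. *Some Gaussian DA algorithm satisfies (1.2) if and only if the data are balanced.*
2. *Some Gaussian DA algorithm is uniformly ergodic if and only if the data are balanced or $p\ge2$.*

**Remark 4.1.** For unbalanced data, the posterior has a heavier tail at one end of some line than at the other. Lemma 2.2 forbids a return from the heavy end in one step. When $p\ge2$, the chain can first travel around the origin to a light end, in a bounded number of steps, and return from there. Thus the restriction to $p=1$ in Proposition 3.1(3) is essential. The steering argument is in the spirit of the control models of Meyn and Tweedie (2009, Chapter 7).

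Put $V=-\log\pi$ and

$$H(\beta)=\tfrac12|\beta|^2+\tfrac12\sum_{i=1}^n\min(z_i,0)^2.$$

The usual bounds on Mills' ratio show that $0\le\psi''\le1$, that $\psi'(t)-\min(t,0)$ is bounded, and that $\Phi(t)\asymp e^{-\min(t,0)^2/2}F_0(t)$, where $F_0$ is the Cauchy distribution function. Hence $\nabla V-\nabla H$ is bounded. Moreover, Lemma 3.1 applied to $F_0$ yields a tame function $G_0$ on $\mathbb R^p$ such that

$$\pi(\beta)\asymp e^{-H(\beta)+b^T\beta}\,G_0(\beta).\tag{4.1}$$

Call a normal mixture *confined* if its mixing measure is supported on a compact set of pairs $(m,\Sigma)$ with $\Sigma$ positive definite. A normal density times a tame function is a confined mixture.

**Lemma 4.1.** *Let $p\ge2$, and suppose that the data are not balanced. There are a nonempty open cone $\mathcal C\subset\mathbb R^p\setminus\{0\}$ and a continuous confined mixture $G_*$ such that $G_*\le C\pi$ everywhere, and $G_*\ge c\pi$ on $\{\beta\in\mathcal C:|\beta|\ge2\}$.*

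*Proof.* We have $H(-\beta)-H(\beta)=\frac12\sum z_i|z_i|$. So there is a unit vector $v$ with $H(v)>H(-v)$ and with $x_i^Tv\ne0$ for every nonzero $x_i$. Near $v$, the function $H$ agrees with a positive definite quadratic form $H_v$. Near $-v$, we have $H<H_v$.

Let $\Theta$ be a small closed cap around $v$ in the unit sphere. Let $d(\beta)$ be the distance from $\beta$ to the double cone $\{t\theta:t\in\mathbb R,\ \theta\in\Theta\}$. Then $H-H_v\le0$ on a neighborhood of $\Theta\cup-\Theta$, and $d$ is bounded away from zero on the rest of the sphere. By homogeneity, for some $\lambda>1$,

$$H-H_v\le(\lambda-1)\,d^2\qquad\text{on }\mathbb R^p.\tag{4.2}$$

Write $\beta_\theta^\perp=\beta-(\theta^T\beta)\theta$, and define

$$G(\beta)=\int_\Theta\int_0^\infty\langle r\rangle^{p-3/2}\exp\Big\{-\lambda|\beta_\theta^\perp|^2-\frac{(\theta^T\beta-r)^2}{\langle r\rangle}\Big\}\,dr\,d\theta.$$

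The linear and quadratic coefficients in $\beta$ are bounded and $G(0)<\infty$, so $G$ is tame.

By (3.3), the inner integral is at most $C\langle\beta\rangle^{p-1}e^{-\lambda|\beta_\theta^\perp|^2}$. The integral of $e^{-|\beta_\theta^\perp|^2}$ over the whole sphere is at most $C\langle\beta\rangle^{-(p-1)}$. Since $|\beta_\theta^\perp|\ge d(\beta)$ for $\theta\in\Theta$, we obtain

$$G\le Ce^{-(\lambda-1)d^2}.\tag{4.3}$$

Let $\mathcal C$ be the cone over the interior of $\Theta$, and take $\beta\in\mathcal C$ with $|\beta|\ge2$. The $\theta\in\Theta$ within angle $1/|\beta|$ of $\beta$ form a set of measure at least $c|\beta|^{-(p-1)}$. For each of them, the range $0\le r-\theta^T\beta\le|\beta|^{1/2}$ contributes at least $c|\beta|^{p-1}$ to the inner integral. So $G(\beta)\ge c$.

Now set $G_*(\beta)=e^{-H_v(\beta)+b^T\beta}G(\beta)G_0(\beta)$. The upper bound follows from (4.1)–(4.3). The lower bound holds because $H=H_v$ on $\mathcal C$. □

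Let $\gamma=1/(2\|X\|^2+4)$, where $\|X\|$ is the operator norm. Let $\mathcal A$ be the set of symmetric matrices with $0\prec A\prec2\gamma I$. For $A\in\mathcal A$, define

$$T_A(\beta)=\beta-A\nabla H(\beta).$$

Each $T_A$ is Lipschitz and positively homogeneous.

**Lemma 4.2.** *Let $p\ge2$, and let $\mathcal C\subset\mathbb R^p\setminus\{0\}$ be a nonempty open cone. The unit sphere can be covered by finitely many compact sets, each of which is mapped into $\mathcal C$ by a finite composition of maps $T_A$, $A\in\mathcal A$.*

*Proof.* Fix a unit vector $\theta$ and put $g=\nabla H(\theta)$. The members of $\mathcal A$ are the matrices $\gamma(I+J)$ with $J$ symmetric and $\|J\|<1$. Taking $J$ to be a multiple of a reflection, we can make $Jg$ any vector shorter than $g$. Hence $T_A(\theta)$ can be any point of the open ball with center $\theta-\gamma g$ and radius $\gamma|g|$.

Since $g^T\theta=2H(\theta)\ge1$, we have $|g-\theta|<|g|$. So this ball contains $(1-\gamma)\theta$. By continuity and compactness, there is an $\eta>0$, independent of $\theta$, such that it contains $(1-\gamma)\theta'$ for all unit vectors $\theta'$ with $|\theta'-\theta|<\eta$.

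Because $p\ge2$, the sphere is connected. So finitely many such moves carry any $\theta$ into $\mathcal C$. The same composition carries a compact neighborhood of $\theta$ into $\mathcal C$, and finitely many of these neighborhoods cover the sphere. □

*Proof of Proposition 4.1.* The estimate for $\Phi$ above gives $D(\beta)=\frac12\sum z_i|z_i|+O(\langle\beta\rangle)$, and the sum is positively homogeneous of degree two. Lemmas 3.2 and 3.3 therefore give the necessity in both parts.

If the data are balanced, then $H=\frac12|\beta|^2+\frac14\sum z_i^2$. So the right-hand side of (4.1) is a confined mixture. A completion selects one of its components with probability at least $c$ from every state, and hence satisfies (1.2).

It remains to treat unbalanced data with $p\ge2$. Take $\mathcal C$ and $G_*$ from Lemma 4.1, and apply Lemma 4.2. Let $\mathcal A_0$ be the finite set of matrices used, and let $N$ be the greatest length of a composition. For $A\in\mathcal A_0$, put

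$$G_A(\beta)=\int_{\mathbb R^p}\pi(u)\exp\Big\{-\nabla V(u)^T(\beta-u)-\tfrac12(\beta-u)^TA^{-1}(\beta-u)\Big\}\,du.$$

This is a normal mixture whose $u$th component has mean $u-A\nabla V(u)$ and covariance $A$. We have $0\preceq\nabla^2V\preceq(1+\|X\|^2)I$ and $A^{-1}\succeq(2+\|X\|^2)I$. So the integrand, divided by $\pi(\beta)$, lies between

$$e^{-(\beta-u)^TA^{-1}(\beta-u)/2}\qquad\text{and}\qquad e^{-|\beta-u|^2/2}.$$

In particular, $G_A$ is continuous and $G_A\le C\pi$. Our algorithm is a completion of $G_*+\sum_{A\in\mathcal A_0}G_A$.

From any state $\beta$, and for each $A\in\mathcal A_0$, the following event has probability at least $c$: a component of $G_A$ with $|u-\beta|\le1$ is selected, and the new state falls within distance 1 of its mean. On this event the new state is within $C$ of $T_A(\beta)$. Since the maps are Lipschitz, the chain follows any of our compositions, up to a bounded error, with probability at least $c^N$.

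The images in Lemma 4.2 are compact subsets of the open cone $\mathcal C$. By homogeneity, there is thus an $R_0\ge1$ such that, from any $\beta'$ with $|\beta'|\ge R_0$, the chain reaches $\{\beta\in\mathcal C:|\beta|\ge2\}$ within $N$ steps with probability at least $c^N$. From there, it selects a component of $G_*$ and enters the unit ball with probability at least $c$.

Finally, by Lemma 2.1, $k(\beta\,|\,\beta')\ge c$ when $|\beta|\le1$ and $|\beta'|\le R_0$. This covers the remaining starting points, and it lets the chain wait in the unit ball. It follows that $k^{N+2}(\beta\,|\,\beta')$ is bounded away from zero over $|\beta|\le1$ and all $\beta'$. The chain is therefore uniformly ergodic. □

This construction uses all the observations jointly. For most data sets of interest, that cannot be avoided. Say that the data are *not separated* if every $\beta\ne0$ has $z_i>0$ for some $i$. This is the usual condition for a unique maximum likelihood estimate to exist.

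**Proposition 4.2.** *Consider a probit posterior with a normal prior and data that are not separated. There is a $c_0>0$ such that, for every componentwise algorithm started at $\beta'$, the total variation distance from $\pi$ after $\lfloor c_0\log|\beta'|\rfloor$ iterations tends to 1 as $|\beta'|\to\infty$. In particular, no componentwise algorithm is uniformly ergodic.*

*Proof.* First, $w\ge1$ holds $\mu_i$-almost everywhere. Otherwise (2.1) would give $\Phi(t)\ge ce^{-(1-\epsilon)t^2/2-C|t|}$ for some $\epsilon>0$, which is false as $t\to-\infty$.

Given the current state $\beta$, put $e_i=\{\kappa_i-w_iz_i+\psi'(z_i)\}/w_i$. By (2.1) and the convexity of $\psi$,

$$\mathrm E\,e^{w_i(te_i-t^2/2)}=e^{t\psi'(z_i)}\,\frac{\Phi(z_i+t)}{\Phi(z_i)}\le1\qquad\text{for all real }t.$$

Since $w_i\ge1$, this gives $P_\beta(|e_i|\ge t)\le2e^{-t^2/2}$ for $t>0$. Substituting into (2.2),

$$m=\beta-\Sigma\nabla V(\beta)+\Sigma X^TWe.$$

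Stewart (1989) proved that, for a matrix $Z$ of full column rank, $(Z^T\Delta Z)^{-1}Z^T\Delta$ is bounded uniformly over positive diagonal matrices $\Delta$. Take $Z$ to be $X$ stacked on $I$. Then $\Sigma X^TW$ is bounded uniformly in $W$. The new state is therefore

$$\beta-\Sigma\nabla H(\beta)+\zeta,\qquad\text{where }P_\beta(|\zeta|>t)\le Ce^{-ct^2}\text{ uniformly in }\beta.$$

Put $Q=Z^TZ=I+X^TX$ and $|\beta|_Q^2=\beta^TQ\beta$. We have $\Sigma\preceq Q^{-1}$. Also $\nabla H(\beta)=Z^Tr$, where $r$ stacks the numbers $\min(z_i,0)$ on $\beta$. Since $ZQ^{-1}Z^T$ is a projection,

$$|\Sigma\nabla H|_Q^2\le\nabla H^T\Sigma\,\nabla H\le r^TZQ^{-1}Z^Tr\le|r|^2=|\beta|_Q^2-\sum_{i=1}^n\max(z_i,0)^2.$$

The data are not separated, so by compactness the right-hand side is at most $\rho^2|\beta|_Q^2$ for some $\rho<1$. This $\rho$ does not depend on the algorithm. Hence

$$|\beta^{(j+1)}|_Q\ge(1-\rho)\,|\beta^{(j)}|_Q-|\zeta^{(j)}|_Q.$$

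Let $R=|\beta'|_Q$ and $c_0=1/\{4\log[2/(1-\rho)]\}$. With probability tending to 1, all of the first $\lfloor c_0\log|\beta'|\rfloor$ errors satisfy $|\zeta^{(j)}|_Q\le R^{1/4}$. On that event, for large $R$, induction gives

$$|\beta^{(j)}|_Q\ge\Big(\frac{1-\rho}2\Big)^jR\ge R^{1/2}$$

throughout this period. Since $\pi\{|\beta|_Q\ge R^{1/2}\}\to0$, the result follows. □

## 5. The minorization constant

We return to the logistic link. In our coordinates, the vector that C&H call $s$ is $s=b+\frac12\sum_ix_i$. The posterior is

$$\pi(\beta)=\frac{\phi(\beta;s,I)\,S(\beta)}{\delta_0},\qquad S(\beta)=\prod_{i=1}^n\operatorname{sech}\frac{z_i}2,\qquad\delta_0=\int\phi(\beta;s,I)\,S(\beta)\,d\beta.$$

Let $\bar\beta$ be the posterior mean, and let $\delta_{\mathrm{CH}}$ be the constant in Proposition 3.1 of C&H. The last display of their proof shows that

$$\delta_{\mathrm{CH}}=2^{-n}e^{-n/4}\int\phi(\beta;s,I)\,e^{-|X\beta|^2/4}\,d\beta.\tag{5.1}$$

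**Proposition 5.1.** *Consider a logistic posterior with a normal prior.*

1. *The Polya-Gamma algorithm satisfies (1.2) with $h=\pi$ and $\delta=\delta_0$. Moreover, $\delta_0\ge2^ne^{n/4}\delta_{\mathrm{CH}}$.*
2. *Every componentwise algorithm has $\inf_{\beta'}k(\beta\,|\,\beta')\le\phi(\beta;s,I)$ for all $\beta$. Hence none satisfies (1.2) with $h=\pi$ and $\delta>\delta_0$.*
3. *If any Gaussian DA algorithm satisfies (1.2), with any $h$, then $\delta\le2e^{-|s-\bar\beta|^2/8}$.*

**Remark 5.1.** Let $n\to\infty$ with $p$ and the prior fixed. Suppose that the covariates and $\bar\beta$ stay bounded, and that $s/n$ has a nonzero limit. This is the regime of a nonvanishing signal referred to above. Restricting the integral in (5.1) to the unit ball gives $\log(1/\delta_{\mathrm{CH}})\le|s|^2/2+O(n)$. By part 3, every admissible $\delta$ has $\log(1/\delta)\ge|s|^2/8-O(n)$. So the best possible exponent has order $n^2$, and that of C&H is within a factor $4+o(1)$ of it.

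*Proof of Proposition 5.1.* Part 1 is the argument of C&H with a sharper inequality for $\cosh$. The conditional density of $\beta$ given $w$ is at least $\phi(\beta;s,I)\prod_ie^{-w_iz_i^2/2}$, since this function has integral at most 1. Put $z_i'=x_i^T\beta'$. The Laplace transform of the Polya-Gamma law gives

$$k(\beta\,|\,\beta')\ge\phi(\beta;s,I)\prod_{i=1}^n\frac{\cosh(z_i'/2)}{\cosh\big(\sqrt{z_i^2+z_i'^2}\,/2\big)}.$$

The formula $\cosh t=\prod_{l\ge1}[1+4t^2/\{\pi^2(2l-1)^2\}]$ shows that $\cosh\sqrt{t^2+u^2}\le\cosh t\cosh u$. Therefore $k(\beta\,|\,\beta')\ge\phi(\beta;s,I)S(\beta)=\delta_0\pi(\beta)$. The comparison with (5.1) follows from $\operatorname{sech}(t/2)\ge e^{-t^2/8}$.

For part 2, use $F(t)=\frac12e^{t/2}\operatorname{sech}(t/2)$ and shift $\kappa$ by $1/2$. Then (2.1) becomes $\operatorname{sech}(t/2)=\int e^{\kappa t-wt^2/2}\,d\nu_i$. Hölder's inequality between the points $-r$ and $r$ gives

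$$\int e^{\kappa t-wr^2/2}\,d\nu_i\le\operatorname{sech}(r/2)\qquad\text{for }|t|\le r.\tag{5.2}$$

Put $\ell(\beta)=\sum_i(\kappa_iz_i-w_iz_i^2/2)$ and $M=\int e^{\ell(\beta)}\phi(\beta;s,I)\,d\beta$. Then

$$k(\beta\,|\,\beta')=\frac{\phi(\beta;s,I)}{S(\beta')}\int\frac{e^{\ell(\beta)+\ell(\beta')}}M\,d\nu_1\cdots d\nu_n.$$

For any $u\in\mathbb R^p$, Jensen's inequality under $\mathrm N_p(u,I)$ gives

$$\log M\ge\ell(u)-\tfrac12\sum_iw_i|x_i|^2-\tfrac12|u-s|^2.$$

Choose $u$ so that $d_i=x_i^T(u-\beta)$ is nonzero for every nonzero $x_i$. Take $\beta'=R(u-\beta)$ with $R$ large. We obtain

$$k(\beta\,|\,\beta')\le\phi(\beta;s,I)\,e^{|u-s|^2/2}\prod_{i:\,x_i\ne0}\cosh\frac{Rd_i}2\int e^{\kappa(R-1)d_i-wr_i^2/2}\,d\nu_i,$$

where $r_i=\{R^2d_i^2+z_i^2-(x_i^Tu)^2-|x_i|^2\}^{1/2}$. As $R\to\infty$, we have $r_i-R|d_i|\to0$. So (5.2) eventually applies, and the product has limit superior at most 1. Letting $u\to s$ proves the first claim. The second follows by taking $\beta=0$, where $S=1$.

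For part 3, we may assume that $t=|s-\bar\beta|/2$ is positive. Put $v=(s-\bar\beta)/(2t)$. Fix $\epsilon\in(0,t)$ and $r>0$, and let

$$E=\{m:|m|\le r,\ v^T(m-s)\le-\epsilon\}.$$

Let $K_R$ be the closed ball with center $s+Rv$ and radius $\epsilon/2$. On $K_R$ we have $|\beta-s|\le R+\epsilon/2$, while on $2E-K_R$ we have $|\beta-s|\ge R+3\epsilon/2$. Since $\log S$ is even and Lipschitz, $S\asymp S(Rv)$ on both sets, uniformly in $R$. Their volumes do not depend on $R$, so $\pi(2E-K_R)/\pi(K_R)\to0$. By Lemma 2.2,

$$\inf_{\beta'}P_{\beta'}(m\in E)=0.$$

Let $K$ be a compact subset of the half-space $U=\{\beta:v^T(\beta-s)\le-t\}$. If $m\notin E$, then either $|m|>r$ or $v^T(m-s)>-\epsilon$. Because $\Sigma\preceq I$, in both cases $\mathrm N_p(m,\Sigma)$ gives $K$ mass at most $\Phi(\epsilon-t)$, provided that $r$ is large enough. So (1.2) implies that $\delta\int_Kh\le\Phi(\epsilon-t)$. Letting $K$ increase to $U$ and $\epsilon\to0$ gives

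$$\delta\int_Uh\le\Phi(-t)\le e^{-t^2/2}.$$

On the other hand, integrating (1.2) against $\pi(\beta')$ shows that $\delta h\le\pi$. Since $\nabla^2(-\log\pi)\succeq I$, the variance of $v^T\beta$ is at most 1 under every exponential tilt of $\pi$ (Brascamp and Lieb, 1976). Chernoff's bound then gives

$$\delta\int_{U^c}h\le\pi\{v^T(\beta-\bar\beta)>t\}\le e^{-t^2/2}.$$

Adding the last two displays proves part 3. □
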